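# Divide and conquer clustering when every piece is below the detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide and conquer methods for community detection cluster many small subgraphs and stitch the results together. Their existing guarantees assume that the local clusterings are accurate. We study the opposite regime of the two-community blockmodel, where the subgraphs are so small that no algorithm clusters any one of them better than chance. We show that the averaging algorithm PACE of Mukherjee, Sarkar and Bickel still works, and we find its exact threshold and the limiting accuracy of its leading eigenvector. The base algorithm is a black box. It enters through one number, which measures how strongly it overfits a graph without communities, and more overfitting is better. With enough subgraphs, PACE reaches the Kesten–Stigum threshold of the whole network. When the subgraphs overlap lightly, we prove a matching lower bound for every stitching rule. The least number of random $m$-subgraphs with which any bisection algorithm and any stitching rule can beat chance is then $(1+o(1))\,n m_c/(4\mathsf P_*^2m)$. Here $m_c$ is the size at which a single subgraph becomes informative, and $\mathsf P_*\approx0.7632$ is Parisi's constant. PACE with minimum bisection attains this limit.

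## 1. Glossary of notation

| Symbol | Meaning |
|---|---|
| $n,\ m,\ T$ | network size, subgraph size, number of subgraphs |
| $\sigma,\ A$ | labels in $\{\pm1\}$, adjacency matrix |
| $p(1\pm\lambda)$ | edge probabilities within and between communities |
| $\mu$ | $\lambda\sqrt{p/(1-p)}$ |
| $m_c$ | $\mu^{-2}$, the critical size |
| $s,\ \beta^2$ | $n/m_c$ and $m/m_c$, the global and local signal-to-noise ratios |
| $Y$ | $Y_{ij}=(A_{ij}-p)/\sqrt{p(1-p)}$, with zero diagonal |
| $W$ | $Y-\mathbb E[Y\mid\sigma]=Y-\mu(\sigma\sigma^\top-I)$ |
| $\mathbb P_0,\ \mathbb E_0$ | the Erdős–Rényi law ($\lambda=0$) |
| $\gamma$ | overfit of the base algorithm, see (3) |
| $\Pi$ | $I-\mathbf 1\mathbf 1^\top/n$ |
| $\delta(\hat\sigma,\sigma)$ | fraction of misclustered nodes, minimized over the global sign |

Matrix norms without a subscript are operator norms. The letters $c,C$ denote positive constants that may change from line to line. All parameters may depend on $n$, and limits are taken as $n\to\infty$.

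## 2. Introduction

Likelihood maximization, modularity maximization and semidefinite programming are accurate ways of finding communities, but they are too slow for a large network. Mukherjee, Sarkar and Bickel (2017) proposed a general remedy: run the expensive method on $T$ subgraphs with $m$ nodes each, and stitch the answers together. Their algorithm PACE records how often each pair of nodes is placed in one cluster. Their algorithm GALE aligns the local labels one subgraph at a time. Both are proved to be about as accurate as the base algorithm is on a typical subgraph.

We work with the symmetric two-community blockmodel. The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the labels, the edges are independent, with
$$\mathbb P(A_{ij}=1\mid\sigma)=p(1+\lambda\sigma_i\sigma_j),\qquad 0<p\le\tfrac12,\quad 0<\lambda<1 .$$
This model has a critical size
$$m_c=\frac{1-p}{p\lambda^2}.\tag{1}$$
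When its degrees diverge, a graph on $k$ nodes can be clustered better than chance if $\lim k/m_c>1$, and cannot if $\lim k/m_c\le1$ (Deshpande, Abbe and Montanari, 2017). This is the Kesten–Stigum threshold.

The consistency results for PACE and GALE therefore need $m\gg m_c$. Later subsampling methods, such as that of Chakrabarty, Sengupta and Chen (2025), also start from accurate local clusterings, as does the boosting procedure of Marchis et al. (2026). For weak communities this requirement defeats the purpose. If the whole network is within a constant factor of the threshold, then no subgraph of size $o(n)$ is informative.

We show that local accuracy is unnecessary, and we determine what replaces it. Let $m\ll m_c$. It is well known that clustering algorithms find apparent communities in pure noise (Guimerà, Sales-Pardo and Amaral, 2004). Let $\gamma$ be the normalized strength of the split that the base algorithm finds in an Erdős–Rényi graph. Under the conditions in Section 4, we prove the following.

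1. The leading eigenvector of PACE has the same accuracy as that of a spiked Gaussian matrix whose signal-to-noise ratio $s_{\rm eff}$ is given by
$$\frac1{s_{\rm eff}}=\frac{m_c}{n}+\frac{n\,m_c}{4\gamma^2mT}.\tag{2}$$
It is informative exactly when $s_{\rm eff}>1$. The first term comes from the noise in the network, and the second is the cost of dividing it.
2. When the subgraphs overlap lightly, no stitching rule succeeds below this threshold, whatever its running time.
3. The best base algorithm is minimum bisection. Its overfit $\gamma$ converges to the ground state energy $\mathsf P_*$ of the Sherrington–Kirkpatrick model.

To our knowledge, these are the first guarantees for stitching black-box clusterings below the local detection threshold, and the first sharp bound on the number of subgraphs.

Several earlier ideas bear on the results. Topchy, Jain and Punch (2005) found empirically that a consensus of weak partitions of Euclidean data can be accurate. Friedman and Hall (2007) observed that averaging over subsamples suppresses the nonlinear part of an estimator. Fisher information is known to govern low-rank estimation through entrywise channels (Lesieur, Krzakala and Zdeborová, 2015) and estimation from compressed samples (Barnes, Han and Özgür, 2020). Dembo, Montanari and Sen (2017) connected minimum bisection with $\mathsf P_*$.

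The main obstacle here is that the base algorithm is an arbitrary, discontinuous function of a whole subgraph. Moreover, once $m\gg\sqrt{m_c}$, the law of a subgraph given its labels is asymptotically singular with respect to $\mathbb P_0$. Its likelihood ratio then cannot be linearized. We linearize the posterior instead, in operator norm, which controls all base algorithms at once.

Section 3 describes the algorithm, Section 4 states the results, and Section 5 discusses their scope. The proofs are in Section 6, with auxiliary results in the Appendix.

## 3. The divide and conquer algorithm

### 3.1 Base algorithms and their overfit

A *base algorithm* takes a graph on an even number $m$ of nodes and splits the nodes into two equal halves, possibly using randomness. We require that it ignore the names of the nodes: permuting the input permutes the law of the output in the same way. Any algorithm acquires this property if its input is first shuffled privately.

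We encode the split by $z\in\{\pm1\}^m$ with $\sum_iz_i=0$, choosing between $z$ and $-z$ with a fair coin. The *overfit* of the algorithm is
$$\gamma=m^{-3/2}\,\mathbb E_0\sum_{i<j}Y_{ij}z_iz_j .\tag{3}$$
Equivalently, in an Erdős–Rényi graph its split cuts $pm^2/4-\frac12\gamma m^{3/2}\sqrt{p(1-p)}$ edges on average. Thus $\gamma$ can be estimated by simulation, without any ground truth.

*Minimum bisection* returns a split cutting the fewest edges, with ties broken uniformly. It maximizes the likelihood among balanced labelings.

### 3.2 PACE with a spectral final step

**Algorithm 1.**

1. **Subgraph selection.** Draw independent uniform $m$-subsets $S_1,\dots,S_T$ of the nodes.
2. **Clustering on subgraphs.** Run the base algorithm on each induced subgraph, with independent internal randomness. Extend its output by zeros to a vector $Z_\ell\in\{0,\pm1\}^n$.
3. **Patching up.** Form $G=\sum_\ell X_\ell$, where $(X_\ell)_{ij}=Z_{\ell i}Z_{\ell j}+\frac1{m-1}$ for distinct $i,j\in S_\ell$, and all other entries are zero.
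4. **Recovering the labels.** Let $\hat u\perp\mathbf 1$ be a unit eigenvector of $G$ with the largest eigenvalue. Return $\hat\sigma_i=\operatorname{sign}(\sqrt n\,\hat u_i+LU_i)$, where the $U_i$ are independent and uniform on $[-1,1]$, and $L>0$ is a parameter.

Note that $X_\ell\mathbf 1=0$. If $N_{ij}$ counts the subgraphs containing both $i$ and $j$, and $\hat C_{ij}$ is the fraction of them that put $i$ and $j$ together, then
$$G_{ij}=2N_{ij}\Big(\hat C_{ij}-\frac{m-2}{2(m-1)}\Big).$$
So $G$ is the PACE matrix $\hat C$, centered at its value under random splitting and weighted by the counts.

### 3.3 General stitching rules

A *stitching rule* is any randomized map from $(S_\ell,Z_\ell)_{\ell\le T}$ to a labeling $\hat\sigma$. It may know $p$, $\lambda$ and the base algorithm, and its running time is unrestricted. PACE and GALE are examples. A rule *fails* if $\delta(\hat\sigma,\sigma)\to1/2$ in probability.

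## 4. Main results

Our standing assumption is
$$m\to\infty,\qquad mp\ge\log m,\qquad m\le m_c/\log^8n .\tag{A}$$
Under (A), every base algorithm misclusters a fraction $\frac12-O_P(m^{-1/2})$ of its subgraph. This follows from Lemma 6.1.

### 4.1 Results on PACE

**Theorem 4.1 (Accuracy of PACE).** Assume (A) and $m^3m_c=o(n^2)$. Take any base algorithm with $\liminf\gamma>0$, and suppose that $s_{\rm eff}\to s_*\in(0,\infty]$. Then
$$\frac{\langle\hat u,\sigma\rangle^2}{n}\longrightarrow\Big(1-\frac1{s_*}\Big)_+\quad\text{in probability.}$$
If $s_*>1$ and $L=\frac12(1-1/s_*)^{-1/2}$, then
$$\delta(\hat\sigma,\sigma)\le\frac1{2s_*}+o_P(1).$$

In particular, PACE is consistent when $n\gg m_c$ and $T\gg nm_c/m$, although none of its inputs beats chance. For bounded $n/m_c$, substituting in (2) gives the following.

**Corollary 4.1 (PACE reaches the Kesten–Stigum threshold).** Assume (A), $n/m_c\to s_0\in(1,\infty)$, $m=o(n^{1/3})$ and $\liminf\gamma>0$. Suppose that $4\gamma^2mT/n^2\to\kappa_0\in(0,\infty]$. Then $\hat u$ has nonvanishing correlation with $\sigma$ if and only if $\kappa_0>1/(s_0-1)$. If $\kappa_0=\infty$, the squared correlation tends to $1-1/s_0$.

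The last value is that of the leading eigenvector of the full matrix $Y$.

Formula (2) ranks base algorithms by their overfit. To identify the best one, let $g_{ij}$ be independent standard Gaussians and put
$$\mathsf P_*=\lim_{m\to\infty}m^{-3/2}\,\mathbb E\max_{z\in\{\pm1\}^m}\sum_{i<j}g_{ij}z_iz_j .$$
This limit exists and is given by the Parisi formula (Talagrand, 2006; Auffinger and Chen, 2017). Numerically, $\mathsf P_*\approx0.7632$. The next statement is a version of the theorem of Dembo, Montanari and Sen (2017) for growing degrees. We include its short proof in the Appendix.

**Proposition 4.1.** Under (A), every base algorithm has $|\gamma|\le\mathsf P_*+o(1)$, and minimum bisection has $\gamma\to\mathsf P_*$.

### 4.2 Results on arbitrary stitching rules

The lower bounds need a limit on the overlap between subgraphs. We assume
$$m\,m_c^2=o(n)\qquad\text{or}\qquad m^4m_c=o(n).\tag{B}$$
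If $m_c\le n^{1/3}$, this holds for every $m$ allowed by (A). It also holds if $m=n^{o(1)}$ and $m_c\le n^{1-c}$.

**Theorem 4.2 (No stitching rule has a better threshold).** Assume (A) and (B), and fix $\bar\gamma,\varepsilon>0$. If $|\gamma|\le\bar\gamma+o(1)$ and
$$T\le(1-\varepsilon)\frac{n\,m_c}{4\bar\gamma^2m},$$
then every stitching rule fails.

Together, (A) and (B) imply $m_c=o(n)$ and $m^3m_c=o(n^2)$. So Theorems 4.1 and 4.2 match for each base algorithm whose overfit has a positive limit. Proposition 4.1 then lets us optimize over the base algorithm.

**Corollary 4.2 (The number of subgraphs needed).** Assume (A) and (B), and let
$$T_*=\frac{n\,m_c}{4\mathsf P_*^2\,m},\qquad \frac{T}{T_*}\to t .$$
If $t<1$, every stitching rule fails with every base algorithm. If $t>1$, PACE with minimum bisection misclusters a fraction at most $\frac1{2t}+o_P(1)$ of the nodes.

A clustering takes one bit per node, and one may ask whether those bits could be spent better. Suppose that the nodes of each subgraph are listed in a random order known to the stitching rule. Let an arbitrary randomized function, the same for all subgraphs, compress each adjacency matrix to $m$ bits.

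**Theorem 4.3 (Arbitrary summaries).** Assume (A), (B), $p=1/2$ and $m^3=o(m_c)$, and fix $\varepsilon>0$. If
$$T\le(1-\varepsilon)\frac{n\,m_c}{4m\log2},$$
then every rule for combining the $m$-bit summaries fails.

Since $\log2/\mathsf P_*^2\approx1.19$, PACE with minimum bisection needs at most about 19% more subgraphs than any such scheme in this regime.

## 5. Discussion

Below the critical size, a local clustering mostly fits noise. The noise it fits consists of actual edges of the network, however, and averaging recovers them. Proposition 6.1 makes this precise: the average over all subgraphs is close to a multiple of the centered adjacency matrix, and the multiple is proportional to $\gamma$. A base algorithm that guards against overfitting by splitting at random whenever it finds no significant structure discards this information.

The results have three main limitations.

- They concern two symmetric communities and subgraphs of at least logarithmic degree. Under (A) this forces $\lambda\to0$, so the setting is a fairly dense network with weak communities.
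- They do not cover subgraph sizes within a polylogarithmic factor of $m_c$. When $m/m_c$ is constant, the higher-order terms of the posterior matter, and we do not expect minimum bisection to remain optimal.
- Optimality among stitching rules is proved only under (B). Theorem 4.1 allows heavily overlapping subgraphs, but there we do not know whether another rule can do better.

## 6. Proofs

Throughout, (A) holds. Hence $\beta=\mu\sqrt m\le\log^{-4}n$ and $\lambda^2\le\beta^2/(mp)\le\beta^2$. Given $\sigma$, the entries $W_{ij}$, $i<j$, are independent and centered, and are bounded by $\sqrt{2/p}$. Their variances are
$$v(\sigma_i\sigma_j),\qquad\text{where } v(x)=(1+\lambda x)\Big(1-\frac{\lambda xp}{1-p}\Big)\in[1-\lambda,1+\lambda].$$
Put $\widetilde W_{ij}=W_{ij}/\sqrt{v(\sigma_i\sigma_j)}$. The density of $A$ given $\sigma$, relative to $\mathbb P_0$, is
$$\mathcal L_\sigma=\prod_{i<j}(1+\mu Y_{ij}\sigma_i\sigma_j).$$

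### 6.1 A single subgraph

In this subsection the graph has $m$ nodes, and $z$ is the output of a base algorithm. Define
$$\theta=\mathbb E_0[z_1z_2Y_{12}]=\frac{2\gamma\sqrt m}{m-1},\qquad\rho=\mathbb E[z_1z_2\sigma_1\sigma_2],\qquad y=\|\mu Y\|.$$
Call the graph *regular* if $y\le1/2000$. Since $y\le\mu\|W\|+\beta^2$, Lemma A.1 gives
$$\mathbb Ey^4\le C\beta^4,\qquad\mathbb P(\text{not regular}\mid\sigma)\le m^{-c/\beta^2}.\tag{4}$$
The same bounds hold under $\mathbb P_0$. The lemma also gives $|\gamma|\le C$.

**Lemma 6.1 (Linear response).** Uniformly over base algorithms:

(a) $\rho=\mu\big(\theta+O(\beta m^{-1/2})\big)$.

(b) $\mathbb E[z_1z_2W_{12}\mid\sigma_1\sigma_2]=\theta+O(\beta m^{-1/2})$.

(c) Both $\mathbb E[z_1z_2\sigma_1\sigma_2\widetilde W_{13}]$ and $\mathbb E[z_1z_2\sigma_2\sigma_3\widetilde W_{13}]$ are $O(\beta m^{-3/2})$.

In particular, $\mathbb E\langle z,\sigma\rangle^2=m+m(m-1)\rho=m(1+O(\beta))$.

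*Proof.* The posterior of $\sigma$ is the Ising measure with couplings $J_{ij}=\operatorname{artanh}(\mu Y_{ij})$. Since $|\mu Y_{ij}|\le\lambda$, we have $|J_{ij}-\mu Y_{ij}|\le\lambda\mu^2Y_{ij}^2$. Summing along rows gives $\|J-\mu Y\|\le\lambda y^2$. On a regular graph, Lemma A.3 therefore applies with $r=2y$.

Put $\Gamma=\mathbb E[\sigma\sigma^\top\mid A]-I$. On a regular graph, $\|\Gamma-\mu Y\|\le Cy^2$. On any graph, $\|\Gamma\|\le m$. By (4),
$$\mathbb E\|\Gamma-\mu Y\|^2\le C\beta^4,\qquad\mathbb E\|\Gamma\|^2\le C\beta^2.\tag{5}$$

Next we compare the marginal law of $A$ with $\mathbb P_0$. For independent uniform $\sigma,\sigma'$, its density $\mathcal L$ satisfies
$$\mathbb E_0\mathcal L^2=\mathbb E\prod_{i<j}(1+\mu^2\sigma_i\sigma_i'\sigma_j\sigma_j')\le\mathbb Ee^{\mu^2\langle\sigma,\sigma'\rangle^2/2}\le(1-\beta^2)^{-1/2}.$$
So $\mathbb E_0(\mathcal L-1)^2\le\beta^2$. As $|z^\top Yz|\le m\|Y\|$, Cauchy–Schwarz gives $|\mathbb Ez^\top Yz-\mathbb E_0z^\top Yz|\le C\beta m^{3/2}$. By exchangeability,
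$$\mathbb E[z_1z_2Y_{12}]=\theta+O(\beta m^{-1/2}).\tag{6}$$

(a) Given $A$, the vectors $z$ and $\sigma$ are independent. Thus (5) gives
$$m(m-1)\rho=\mathbb Ez^\top\Gamma z=\mu\,\mathbb Ez^\top Yz+O(\beta^2m).$$
Now use (6).

(b) First, $\mathbb E[z_1z_2W_{12}]=\mathbb E[z_1z_2Y_{12}]-\mu\rho=\theta+O(\beta m^{-1/2})$. Second, balance gives $\mathbb Ez_1z_2=-1/(m-1)$, so
$$\mathbb E[z_1z_2W_{12}\sigma_1\sigma_2]=\mathbb E[z_1z_2Y_{12}\Gamma_{12}]+\frac{\mu}{m-1}.$$
This is $O(\beta m^{-1/2})$, because $\mathbb E\Gamma_{12}^2\le\mathbb E\|\Gamma\|^2/(m-1)$. The two estimates give (b).

(c) Write $\widetilde W_{13}=(\alpha+\alpha'\sigma_1\sigma_3)(Y_{13}-\mu\sigma_1\sigma_3)$ with bounded constants $\alpha,\alpha'$. Both expectations are then linear combinations, with bounded coefficients, of
$$\mathbb E[z_1z_2\Gamma_{12}Y_{13}],\qquad\mathbb E[z_1z_2\Gamma_{23}Y_{13}],\qquad\mu\rho,\qquad\mu\,\mathbb E[z_1z_2\sigma_2\sigma_3].$$
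Summing over distinct $i,j,k$, we have
$$\sum z_iz_j\Gamma_{ij}Y_{ik}=\sum_iz_i(\Gamma z)_i(Y\mathbf 1)_i-\sum_{i,j}z_iz_j\Gamma_{ij}Y_{ij},$$
$$\sum z_iz_j\Gamma_{jk}Y_{ik}=z^\top Y\Gamma z-\operatorname{tr}(Y\Gamma).$$
Each sum is at most $2m\|\Gamma\|\|Y\|$ in absolute value, and this bound has mean $O(\beta m^{3/2})$. Dividing by $m(m-1)(m-2)$ handles the first two quantities.

The third is $O(\beta^2m^{-3/2})$ by (a). In the fourth, exchangeability and balance let us replace $z_1$ by $-(z_2+z_3)/(m-2)$, so it equals $-\mu\rho/(m-2)$. ∎

### 6.2 Results on PACE

Assume the hypotheses of Theorem 4.1. Since $s_{\rm eff}\ge c$ and $m^4\log^8n\le m^3m_c$, we have
$$s\ge c,\qquad T\ge cn/\beta^2,\qquad m^3=o(ns),\qquad m^2\log^4n=o(n).\tag{7}$$
Put $\pi_2=\frac{m(m-1)}{n(n-1)}$ and $\nu=m\sqrt{T/n}$, and decompose
$$G=T\pi_2\bar X+\nu\mathcal N,\qquad\text{where }\bar X=\mathbb E[X_1\mid A]/\pi_2.$$
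We treat the mean $\bar X$ and the sampling noise $\mathcal N$ in turn.

**Proposition 6.1.** $\mathbb E\|\bar X-\theta\,\Pi Y\Pi\|=o(\sqrt{ns/m})$.

*Proof.* We use a Hoeffding decomposition indexed by nodes, as in Janson and Nowicki (1991). Fix $i\ne j$. For $V\subset[n]\setminus\{i,j\}$, let $\mathcal F_V$ be generated by the labels and edges within $V\cup\{i,j\}$. The fields $\mathcal F_V$ and $\mathcal F_{V'}$ are conditionally independent given $\mathcal F_{V\cap V'}$.

For $|U|=m-2$, let $h(U)=\mathbb E[z_iz_j\mid A]+\frac1{m-1}$, where the base algorithm is run on $U\cup\{i,j\}$. Then $\bar X_{ij}$ is the average of $h(U)$ over $U$. For $V\subset U$, put
$$h_V=\sum_{V'\subset V}(-1)^{|V\setminus V'|}\,\mathbb E[h(U)\mid\mathcal F_{V'}].$$
By symmetry, $h_V$ does not depend on the choice of $U\supset V$. The $h_V$ are orthogonal, and $h(U)=\sum_{V\subset U}h_V$. Since $|h(U)|\le2$, we have $\sum_{V\subset U}\mathbb Eh_V^2\le4$. Averaging over $U$ gives
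$$\bar X_{ij}=\sum_Vw_{|V|}h_V,\qquad w_r=\binom{m-2}r\Big/\binom{n-2}r\le(m/n)^r.$$
Split $\bar X=\bar X^{0}+\bar X^{1}+\bar X^{2}$ according to $|V|=0$, $|V|=1$ and $|V|\ge2$. As $\bar X=\Pi\bar X\Pi$, we may multiply each part by $\Pi$ on both sides.

*Terms with $|V|\ge2$.* By orthogonality,
$$\mathbb E(\bar X^2_{ij})^2=\sum_{V\subset U,\,|V|\ge2}w_{|V|}\,\mathbb Eh_V^2\le4(m/n)^2.$$
The Frobenius norm gives $\mathbb E\|\bar X^2\|\le2m$.

*The term $V=\emptyset$.* This term has mean zero and depends only on $x=\sigma_i\sigma_j$ and $A_{ij}$. Therefore
$$h_\emptyset=\rho x+b(x)W_{ij},\qquad b(x)=\mathbb E[z_1z_2W_{12}\mid\sigma_1\sigma_2=x]/v(x).$$
Let $D=\operatorname{diag}(\sigma)$. By Lemma 6.1(a) and (b), $\bar X^0-\theta Y$ is a combination of $\mu(\sigma\sigma^\top-I)$, $W$ and $DWD$ with coefficients $O(\beta m^{-1/2})$. Since $\mu n=\sqrt{ns}$, we get
$$\mathbb E\|\bar X^0-\theta Y\|\le C\beta\sqrt{ns/m}.$$

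*Terms with $V=\{k\}$.* Expand $h_{\{k\}}$ in the orthonormal basis
$$\sigma_i^{a_1}\sigma_j^{a_2}\sigma_k^{a_3}\,\widetilde W_{ij}^{e_0}\widetilde W_{ik}^{e_1}\widetilde W_{jk}^{e_2},$$
with all exponents in $\{0,1\}$. Invariance under a global sign change forces $a_1+a_2+a_3$ to be even. Orthogonality to $\mathcal F_\emptyset$ forces $(a_3,e_1,e_2)\ne(0,0,0)$. The coefficient of each remaining monomial is the expectation of its product with $z_iz_j$. It is $O(m^{-1/2})$, because $(m-2)\mathbb Eh_{\{k\}}^2\le4$.

Put $E_0=\mathbf 1\mathbf 1^\top-I$ and $E_1=\widetilde W$. Summing a monomial over $k\notin\{i,j\}$ gives the $(i,j)$ entry of
$$M=D^{a_1}\big[E_{e_0}\circ(E_{e_1}D^{a_3}E_{e_2})\big]D^{a_2},$$
where $\circ$ is the entrywise product. There are four cases.

(i) *$e_0=1$.* We use the random partition device of Ahn, Medarametla and Potechin (2016). Color the nodes independently and uniformly with three colors. Let $M'$ retain the terms in which $i,j,k$ have colors $1,2,3$ respectively. Then $M$ is $27$ times the average of $M'$ over colorings.

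Up to signs, the nonzero entries of $M'$ are $\widetilde W_{ij}R_{ij}$, where
$$R_{ij}=\sum_{k\text{ of color }3}\sigma_k^{a_3}\widetilde W_{ik}^{e_1}\widetilde W_{jk}^{e_2}.$$
Given the colors and $\sigma_i,\sigma_j$, these summands are independent and centered, have variance one, and are bounded by $C/p\le Cm$. Bernstein's inequality and (7) give $\mathbb E\max_{i,j}|R_{ij}|\le C\sqrt{n\log n}$.

Now condition on the colors, the labels and the edges touching color 3. This fixes the $R_{ij}$, while the factors $\widetilde W_{ij}$ remain independent and centered. Symmetrization, the contraction principle and Lemma A.1 bound the conditional mean of $\|M'\|$ by $C\sqrt n\max|R_{ij}|$. Hence $\mathbb E\|M\|\le Cn\sqrt{\log n}$.

(ii) *$e_0=0$ and $e_1=e_2=1$.* Here $\|M\|\le2\|\widetilde W\|^2$, which has mean $O(n)$.

(iii) *$e_0=e_1=e_2=0$.* Then $a_3=1$, and
$$M=\langle\mathbf 1,\sigma\rangle D^{a_1}\mathbf 1\mathbf 1^\top D^{a_2}+O(n)$$
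in operator norm. One of $a_1,a_2$ is zero, so $\Pi$ annihilates the first term. Thus $\|\Pi M\Pi\|\le Cn$.

(iv) *$e_0=0$ and $e_1+e_2=1$.* By transposition, assume $e_1=1$. Then
$$M=D^{a_1}\widetilde WD^{a_3}\mathbf 1\mathbf 1^\top D^{a_2}+O(\sqrt n\,\|\widetilde W\|).$$
If $a_2=0$, then $\Pi$ annihilates the first term and $\mathbb E\|\Pi M\Pi\|\le Cn$. If $a_2=1$, we only have $\mathbb E\|M\|\le Cn^{3/2}$. But then exactly one of $a_1,a_3$ equals one, so the coefficient is $O(\beta m^{-3/2})$ by Lemma 6.1(c).

Multiplying by $w_1\le m/n$ gives
$$\mathbb E\|\Pi\bar X^1\Pi\|\le C\sqrt{m\log n}+C\beta\sqrt{n/m}.$$
By (7), all three error bounds are $o(\sqrt{ns/m})$. ∎

For the rest of this subsection, we regard matrices as operators on $\mathbf 1^\perp$, where $\Pi$ is the identity. The notion of a *flat* random matrix is defined just before Lemma A.2.

**Proposition 6.2.** Given $\sigma$, the matrix $\Pi W\Pi/\sqrt n$ is flat. Given $(\sigma,A)$ in a set of probability tending to one, $\mathcal N$ is flat.

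*Proof.* The first matrix is a sum of independent terms of norm at most $C/\sqrt{np}\le C\sqrt{m/n}$, and its parameter $\mathsf v$ is $O(n^{-1/2})$. For symmetric $B$ with $\|B\|\le1$, the matrix $\mathbb E[WBW\mid\sigma]$ has diagonal entries $\sum_{j\ne i}v(\sigma_i\sigma_j)B_{jj}$ and off-diagonal entries $v(\sigma_i\sigma_j)B_{ij}$. It therefore equals $(\operatorname{tr}B)I+O(\lambda n+\sqrt n)$. This proves the first claim.

For the second, condition on $(\sigma,A)$ and drop the index $\ell$. Write
$$X=ZZ^\top-P,\qquad P=\frac m{m-1}\Big(\operatorname{diag}(\mathbf 1_S)-\frac1m\mathbf 1_S\mathbf 1_S^\top\Big).$$
Then $\mathbb EP=\frac m{n-1}\Pi$. Proposition 6.1 gives $\frac mn\|\bar X\|=O_P(\beta)$. Hence, on a set of probability tending to one,
$$\frac nm\,\mathbb EZZ^\top=\Pi+o(1).\tag{8}$$

Since $\|X\|_F\le m$, the summands of $\mathcal N$ have norm at most $2\sqrt{n/T}\le C\beta$. Also, $X$ is supported on the pairs of distinct nodes of $S$, so Cauchy–Schwarz gives $\mathbb E\langle B,X\rangle^2\le m^2\pi_2\|B\|_F^2$. Thus $\mathsf v^2\le m^2/n$. Both bounds suffice, by (A) and (7).

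It remains to compute, for symmetric $B$ with $\|B\|\le1$,
$$\mathbb E\mathcal NB\mathcal N=\frac n{m^2}\big(\mathbb E[XBX]-(\mathbb EX)B(\mathbb EX)\big).$$
By (8), $\|\mathbb EX\|\le Cm/n$ and $\|\mathbb E(ZZ^\top)^2\|\le Cm^2/n$. Also $\|\mathbb EP^2\|\le Cm/n$. For symmetric random matrices we have $\|\mathbb EM_1BM_2\|^2\le\|\mathbb EM_1^2\|\,\|\mathbb EM_2^2\|$, so the terms involving $P$ contribute $O(m^{-1/2})$. Therefore
$$\mathbb E\mathcal NB\mathcal N=\frac{\operatorname{tr}B}n\Pi+\frac nm\mathbb E[\xi ZZ^\top]+o(1),\qquad\xi=\frac{Z^\top BZ}m-\frac{\operatorname{tr}B}n.$$
Fix $\eta>0$ and a unit vector $w$. Using $|\xi|\le2$ and $\langle Z,w\rangle^2\le m\sum_{i\in S}w_i^2$, we get
$$\frac nm\mathbb E\big[|\xi|\langle Z,w\rangle^2\big]\le2\eta+2m\max_i\mathbb P(|\xi|>\eta\mid i\in S).\tag{9}$$

Whatever signs the base algorithm chooses,
$$|\xi|\le\zeta(S):=\Big|\frac1m\sum_{j\in S}B_{jj}-\frac{\operatorname{tr}B}n\Big|+\frac{\Xi}{m},\qquad\Xi=\sum_{j\ne k\in S}|B_{jk}|.$$
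Rows of $B$ have Euclidean norm at most one, so $\mathbb E\Xi\le m^2/\sqrt n=o(m)$. The inclusion indicators of two disjoint pairs are negatively correlated, so
$$\operatorname{Var}\Xi\le2\Big(\frac mn\Big)^2\sum_{j,k}B_{jk}^2+4\Big(\frac mn\Big)^3\sum_j\Big(\sum_k|B_{jk}|\Big)^2\le\frac{6m^3}n.$$
Hoeffding's inequality for sampling without replacement and Chebyshev's inequality give
$$\mathbb P(\zeta(S)>\eta/2)\le2e^{-c\eta^2m}+\frac{Cm}{\eta^2n}=o(1/m).$$
Conditioning on $i\in S$ can be realized by exchanging at most one element of $S$, which changes $\zeta$ by $O(m^{-1/2})$. So the right side of (9) is $2\eta+o(1)$, uniformly in $B$ and $w$. Let $\eta\downarrow0$. ∎

*Proof of Theorem 4.1.* Put
$$\kappa=\frac{n(T\pi_2\theta)^2}{\nu^2}=\frac{4\gamma^2mT}{(n-1)^2},\qquad\omega_1^2=\frac\kappa{1+\kappa},\qquad\omega_2^2=\frac1{1+\kappa}.$$
Then $\omega_1^2s=(1+o(1))s_{\rm eff}$. Let $u=\Pi\sigma/\|\Pi\sigma\|$, so that $\|u-\sigma/\sqrt n\|=o_P(1)$. By Proposition 6.1,
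$$H:=\frac{G}{\nu\sqrt{1+\kappa}}=\sqrt{s_{\rm eff}}\,uu^\top+\omega_1\frac{\Pi W\Pi}{\sqrt n}+\omega_2\mathcal N+o_P(\sqrt{s_{\rm eff}})$$
in operator norm. By Proposition 6.2 and Lemma A.2, both noise matrices have norm $O_P(1)$. If $s_*=\infty$, it follows that $\langle\hat u,u\rangle^2\to1$.

Suppose $s_*<\infty$, and fix $t\in\mathbb R$. We apply Lemma A.2 twice to $\lambda_{\max}(H+tuu^\top)$. Conditionally on $(\sigma,A)$, replace $\mathcal N$ by an independent GOE matrix $\mathcal G_2$. Then, conditionally on $(\sigma,\mathcal G_2)$, replace $\Pi W\Pi/\sqrt n$ by another independent GOE matrix $\mathcal G_1$.

The sum $\mathcal G=\omega_1\mathcal G_1+\omega_2\mathcal G_2$ is again GOE. By Benaych-Georges and Nadakuditi (2011), $\lambda_{\max}(\mathcal G+xuu^\top)$ converges in probability to $\mathsf B(x)$, where $\mathsf B(x)=x+1/x$ for $x>1$ and $\mathsf B(x)=2$ otherwise. Hence
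$$\lambda_{\max}(H+tuu^\top)\to\mathsf B(\sqrt{s_*}+t).$$
For either sign of $t$,
$$\lambda_{\max}(H+tuu^\top)\ge\lambda_{\max}(H)+t\langle\hat u,u\rangle^2.$$
Letting $t\to0$ from both sides, as in Bandeira et al. (2024), gives $\langle\hat u,u\rangle^2\to\mathsf B'(\sqrt{s_*})=(1-1/s_*)_+$.

For the rounding step, let $x_i=\sqrt n\,\hat u_i$ and $a=(1-1/s_*)^{1/2}$. The number $L\,\mathbb E[\hat\sigma_i\mid\hat u]$ is $x_i$ clipped to $[-L,L]$. It differs from $x_i$ by at most $x_i^2/(4L)$. By Hoeffding's inequality,
$$\frac{|\langle\hat\sigma,\sigma\rangle|}n\ge\frac1L\Big(a-\frac1{4L}\Big)-o_P(1)=a^2-o_P(1).$$
Thus $\delta(\hat\sigma,\sigma)\le(1-a^2)/2+o_P(1)$, as claimed. ∎

### 6.3 Results on arbitrary stitching rules

Both lower bounds follow from one proposition. List each $S_\ell$ in a uniformly random order known to the stitching rule. Apply a common randomized function to each subgraph, producing a message $M_\ell$ with at most $2^m$ possible values.

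Let $Q$ be a reference law on messages. Let $f(\tau,\cdot)$ be the density, relative to $Q$, of the message when the subgraph has labels $\tau\in\{\pm1\}^m$.

**Proposition 6.3.** Assume (A) and (B), and fix $\bar\gamma,\varepsilon>0$. Suppose that
$$f(\tau,M)=1+\sum_{a<b}\phi_{ab}(M)\tau_a\tau_b+\mathcal R(\tau,M),$$
where, for uniform $\tau$ and an independent $M\sim Q$,
$$\sum_{a<b}\mathbb E\phi_{ab}^2\le(2\bar\gamma^2+o(1))\beta^2,\qquad\mathbb E\mathcal R^2=o(\beta^2).$$
If $T\le(1-\varepsilon)n/(4\bar\gamma^2\beta^2)$, then every rule based on the ordered samples and the messages fails.

*Proof.* Let $\Omega=\{\sigma:|\sum_i\sigma_i|\le n/m\}$. Since $m^2=o(n)$, we have $\mathbb P(\sigma\in\Omega)\to1$. Fix $\eta>0$ and put
$$E=\{\sigma\in\Omega,\ |\langle\hat\sigma,\sigma\rangle|\ge\eta n\}.$$
It suffices to show that $\mathbb P(E)\to0$.

*Step 1: independent subgraphs.* Let $\mathbb P^{\rm ind}$ be the model in which the subgraphs are generated independently, given the labels and the samples. We claim that
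$$\mathbb P^{\rm ind}(E)\le e^{-cn}\tag{10}$$
uniformly over rules, with $c=c(\varepsilon,\eta)>0$. By averaging, it is enough to treat deterministic rules. We use a restricted second moment, in the spirit of Banks et al. (2016).

Let $\mathbb Q$ be the law under which the messages are drawn independently from $Q$, independently of the samples. The likelihood ratio given $\sigma$ is $\Lambda_\sigma=\prod_\ell f(\sigma_{S_\ell},M_\ell)$. Since $f(\tau,\cdot)$ has mean one,
$$\mathbb E_{\mathbb Q}\Lambda_\sigma\Lambda_{\sigma'}=\Big(1+\mathbb E_{\mathbb Q}\big[(f(\sigma_S,M)-1)(f(\sigma'_S,M)-1)\big]\Big)^T.$$

Let $\sigma,\sigma'\in\Omega$ and $q=\langle\sigma,\sigma'\rangle/n$. Each value of the ordered sample $\sigma_S$ has probability at most
$$\Big(\frac{n(1+1/m)}{2(n-m)}\Big)^m\le C2^{-m},$$
and the same holds for $\sigma'_S$. By Cauchy–Schwarz, the terms involving $\mathcal R$ therefore contribute $o(\beta^2)$.

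For the remaining terms, write $S=(i_1,\dots,i_m)$. The expectation of $\sigma_{i_a}\sigma_{i_b}\sigma'_{i_{a'}}\sigma'_{i_{b'}}$ is within $O(1/n)$ of its value under sampling with replacement. It is therefore

- $q^2+O(1/n)$ if $\{a,b\}=\{a',b'\}$;
- $O(m^{-2})$ if the two pairs share one index;
- $o(m^{-2})$ if the two pairs are disjoint.

Each pair meets at most $2m$ others and is disjoint from at most $m^2$. So these terms contribute $(q^2+o(1))\sum\mathbb E\phi_{ab}^2$. Uniformly over $\sigma,\sigma'\in\Omega$, we obtain
$$\mathbb E_{\mathbb Q}\Lambda_\sigma\Lambda_{\sigma'}\le\exp\big((1-\varepsilon)nq^2/2+o(n)\big).\tag{11}$$

Let $\mathcal B=\{\sigma\in\Omega:|\langle\hat\sigma,\sigma\rangle|\ge\eta n\}$ and $\chi=2^{-n}\sum_{\sigma\in\mathcal B}\Lambda_\sigma$. Then $\mathbb P^{\rm ind}(E)=\mathbb E_{\mathbb Q}\chi$. Two independent draws from any probability measure on $\mathcal B$ satisfy
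$$\mathbb Eq^2=\frac{\|\mathbb E\sigma\sigma^\top\|_F^2}{n^2}\ge\Big(\frac{\mathbb E\langle\hat\sigma,\sigma\rangle^2}{n^2}\Big)^2\ge\eta^4.$$
They thus have $q^2\ge\eta^4/2$ with probability at least $\eta^4/2$. Applying this to the measure with weights proportional to $\Lambda_\sigma$ gives
$$\chi^2\le\frac2{\eta^4}\,4^{-n}\sum_{\sigma,\sigma'\in\Omega:\ q^2\ge\eta^4/2}\Lambda_\sigma\Lambda_{\sigma'}.$$
The overlap $q$ takes at most $n+1$ values, and each value is attained by a fraction at most $e^{-nq^2/2}$ of all pairs. By (11), $\mathbb E_{\mathbb Q}\chi^2\le\exp(-\varepsilon\eta^4n/4+o(n))$. This proves (10).

*Step 2: overlapping subgraphs.* For any law $\mathbb P'$, data processing gives
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2}{\log(1/\mathbb P'(E))}.$$
So it suffices to find a law that satisfies (10) and is at divergence $o(n)$ from $\mathbb P$. Recall that $T\le Cnm_c/m$.

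Suppose first that $mm_c^2=o(n)$. Take $\mathbb P'=\mathbb P^{\rm ind}$, as a law of labels, samples and messages. With $\mathbf S=(S_1,\dots,S_T)$,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\sum_\ell I(M_\ell;M_{<\ell}\mid\sigma,\mathbf S)\le\sum_\ell I(A_{S_\ell};M_{<\ell}\mid\sigma,\mathbf S).$$
The edges are independent given $\sigma$. The set $S_\ell$ is independent of the labels, the graph and the earlier samples and messages, and it contains each pair with probability at most $(m/n)^2$. Shearer's entropy inequality therefore bounds each term by $(m/n)^2H(M_{<\ell})$, which is at most $(m/n)^2Tm\log2$. The total is $O(mm_c^2)=o(n)$.

Suppose instead that $m^4m_c=o(n)$. Call a subgraph *crowded* if it shares a pair of nodes with another sampled subgraph. Each subgraph is crowded with probability at most $Tm^4/n^2$. Reveal to the rule the collection $\mathcal D$ of all entries of $A$ inside crowded subgraphs. Replace the messages of those subgraphs by messages from fresh copies, drawn independently given $\sigma$.

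The rule loses nothing, because it can simulate the original messages from $\mathcal D$. Given $(\sigma,\mathbf S)$, the messages now follow $\mathbb P^{\rm ind}$ and are independent of $\mathcal D$.

Define $\mathbb P'$ by drawing the entries of $\mathcal D$ as independent Bernoulli$(p)$ variables instead. Under $\mathbb P'$ they are only auxiliary randomness, so (10) applies. Each entry contributes at most its $\chi^2$-divergence $\mu^2$, and hence
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\mu^2\cdot Tm^2\cdot\frac{Tm^4}{n^2}=O(m^4m_c)=o(n).\qquad∎$$

*Proof of Theorem 4.2.* Modify the base algorithm so that it returns a uniformly random split whenever its input is not regular. By (4), this changes $\gamma$ by $o(1)$. The probability that it changes any of the $T$ outputs is at most $Cn\beta^{-2}m^{-c/\beta^2}=o(1)$. We may therefore work with the modified algorithm.

Apply Proposition 6.3 with $M=z$ and with $Q$ uniform on balanced vectors. By symmetry, $Q$ is the marginal law of $z$. Hence $f(\cdot,z)$ is the density of the labels given $z$, relative to the uniform law. In its Fourier expansion the constant term is one, the odd terms vanish, and the quadratic coefficients are $\phi_{ab}=\mathbb E[\sigma_a\sigma_b\mid z]$.

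The law of $(\sigma,z)$ is invariant under simultaneous permutations and under $z\mapsto-z$. So $\phi_{ab}$ is a function of $z_az_b$ with mean zero, that is, a multiple of $z_az_b+\frac1{m-1}$. Since $\mathbb E[\phi_{ab}z_az_b]=\rho$, Lemma 6.1(a) gives
$$\sum_{a<b}\mathbb E\phi_{ab}^2=\binom m2\frac{\rho^2}{1-(m-1)^{-2}}=(2\gamma^2+o(1))\beta^2.$$

The remainder $\mathcal R$ consists of the terms of degree at least four. Let $F_{A,z}$ be the posterior density of the labels given the subgraph $A$, averaged over the permutations that fix $z$. By Bayes' rule and permutation invariance,
$$f(\tau,z)=\mathbb P(\text{not regular}\mid\sigma=\tau)+\mathbb E\big[\mathbf 1_{\{\text{regular}\}}F_{A,z}(\tau)\,\big|\,z\big].$$
Apply Lemma A.3(b) with $r=2y$. Together with Jensen's inequality and (4), it gives
$$\mathbb E\mathcal R^2\le2m^{-2c/\beta^2}+C\,\mathbb Ey^4\le C\beta^4.$$
The hypotheses of Proposition 6.3 hold. ∎

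*Proof of Theorem 4.3.* Let $Q$ be the law of the message under $\mathbb P_0$, so that $f(\tau,M)=\mathbb E_0[\mathcal L_\tau\mid M]$. Take $\phi_{ab}=\mu\,\mathbb E_0[Y_{ab}\mid M]$. For $p=1/2$, the $Y_{ab}$ are independent uniform signs under $\mathbb P_0$. Pinsker's inequality and independence give
$$\sum_{a<b}\mathbb E\phi_{ab}^2\le2\mu^2\sum_{a<b}I(Y_{ab};M)\le2\mu^2H(M)\le2\beta^2\log2.$$
Conditional expectation contracts $L^2$, so
$$\mathbb E\mathcal R^2\le(1+\mu^2)^{\binom m2}-1-\binom m2\mu^2=O(m^4\mu^4)=o(\beta^2).$$
Apply Proposition 6.3 with $\bar\gamma^2=\log2$. ∎

## Appendix A. Some auxiliary results

### A.1 Random matrices

**Lemma A.1.** Consider the model on $N\in\{m,n\}$ nodes under (A). For $x\ge C$,
$$\mathbb P\big(\|W\|>x\sqrt N\mid\sigma\big)\le N^{-cx^2}.$$
The same holds for $\widetilde W$, and for $Y$ under $\mathbb P_0$.

*Proof.* Consider a symmetric matrix with independent centered entries bounded by $b$, whose variances sum to at most $a^2$ in each row. Its norm exceeds $4a+t$ with probability at most $Ne^{-ct^2/b^2}$ (Bandeira and van Handel, 2016). Here $a\le C\sqrt N$, $b\le C/\sqrt p$ and $Np\ge\log N$. ∎

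Let $\mathcal N$ be a $d\times d$ symmetric random matrix. Suppose it is either a sum of independent centered symmetric matrices of norm at most $\mathsf R$, or centered Gaussian, in which case we set $\mathsf R=0$. Put
$$\varsigma^2=\|\mathbb E\mathcal N^2\|,\qquad\mathsf v^2=\sup_{\|B\|_F=1}\mathbb E\langle B,\mathcal N\rangle^2.$$
For every deterministic symmetric $M$, with probability at least $1-2/d$,
$$\Big|\lambda_{\max}(M+\mathcal N)-\inf_{B\succ0}\lambda_{\max}\big(B^{-1}+M+\mathbb E\mathcal NB\mathcal N\big)\Big|\le C\big(\sqrt{\mathsf v\varsigma}+\mathsf R^{1/3}\varsigma^{2/3}+\mathsf R\big)\log d.\tag{12}$$
This combines three known results. Brailovskaya and van Handel (2024) compare the spectrum with that of the Gaussian matrix having the same mean and covariance. Bandeira et al. (2024) compare the Gaussian spectrum with that of its free model. Lehner (1999) identifies the upper edge of the free model with the displayed infimum.

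Call $\mathcal N$ *flat* if, as $d\to\infty$, we have $\mathsf R\log^3d\to0$, $\mathsf v\log^2d\to0$ and
$$\sup_{B=B^\top,\ \|B\|\le1}\Big\|\mathbb E\mathcal NB\mathcal N-\frac{\operatorname{tr}B}dI\Big\|\to0.$$
A GOE matrix $\mathcal G$, normalized to have off-diagonal variance $1/d$, is flat.

**Lemma A.2.** If $\mathcal N$ is flat, then
$$\lambda_{\max}(M+\omega\mathcal N)-\lambda_{\max}(M+\omega\mathcal G)\to0$$
in probability, uniformly over deterministic symmetric $M$ and $\omega\in[-1,1]$.

*Proof.* By (12), it suffices to compare the two infima. Fix $\eta>0$ and replace $B$ by $(B^{-1}+\eta I)^{-1}\preceq B$. The map $B\mapsto\mathbb E\mathcal NB\mathcal N$ preserves the semidefinite order, so the objective increases by at most $\eta$. Up to an error $\eta$, both infima can thus be restricted to $\|B\|\le1/\eta$. On that set the two objectives differ by $o(1)$, by flatness. ∎

### A.2 Ising measures with small couplings

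**Lemma A.3.** Let $J$ be a symmetric $m\times m$ matrix with zero diagonal, and suppose $\|J\|\le r$, where $0<r\le10^{-3}$. Let $\sigma$ have density proportional to $\exp(\sigma^\top J\sigma/2)$ relative to the uniform law on $\{\pm1\}^m$.

(a) $\|\mathbb E\sigma\sigma^\top-I-J\|\le Cr^2$.

(b) Split $[m]$ into two equal halves, and let $F$ be the density averaged over permutations within each half. The part of $F$ of Fourier degree at least four has squared $L^2$ norm at most $Cr^4$.

*Proof.* We use the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Put $K=J+2rI$, so that $rI\preceq K\preceq3rI$. Given $\sigma$, draw $g\sim N(K\sigma,K)$. The joint density is proportional to
$$\exp\big(\langle g,\sigma\rangle-g^\top K^{-1}g/2\big).$$
Given $g$, the spins are therefore independent, with means $t_i=\tanh g_i$.

The density of $g$ is even, and its negative logarithm has Hessian at least $K^{-1}-I\succeq I/(6r)$. The Poincaré and concentration inequalities for strongly log-concave measures (Bakry, Gentil and Ledoux, 2014) give
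$$\operatorname{Var}\psi(g)\le6r\,\mathbb E\|\nabla\psi\|^2,\qquad\mathbb Ee^{\psi(g)-\mathbb E\psi(g)}\le e^{3r\operatorname{Lip}(\psi)^2}.\tag{13}$$

(a) By (13), both $\mathbb Egg^\top$ and $\mathbb Ett^\top$ have norm at most $6r$, and $\mathbb Eg_i^4\le Cr^2$. The derivative of $x-\tanh x$ lies in $[0,x^2]$, so (13) also gives
$$\|\mathbb E(g-t)(g-t)^\top\|\le Cr^3.$$
By Cauchy–Schwarz, $\|\mathbb Ett^\top-\mathbb Egg^\top\|\le Cr^2$.

The matrices $\mathbb E\sigma\sigma^\top$ and $\mathbb Ett^\top$ agree off the diagonal. In particular $\|\mathbb E\sigma\sigma^\top\|\le2$, and so
$$\mathbb Egg^\top=K+K(\mathbb E\sigma\sigma^\top)K=K+O(r^2).$$
Hence $\mathbb Ett^\top=K+O(r^2)$. Deleting the diagonal at most doubles the error, which proves (a).

(b) We expand in elementary symmetric polynomials $e_j$, as Han and Niles-Weed (2024) do for permutation mixtures. Let $\sigma_\pm$ be the restrictions of $\sigma$ to the two halves. The functions
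$$\frac{e_j(\sigma_+)e_k(\sigma_-)}{\sqrt{\binom{m/2}j\binom{m/2}k}}$$
form an orthonormal basis of the invariant functions. The corresponding coefficients $\hat F_{jk}$ of $F$ are their means under the Ising measure.

The mean of the numerator is the coefficient of $w_+^jw_-^k$ in
$$\Phi(w_+,w_-)=\mathbb E\prod_i(1+w_it_i),$$
where $w_i$ equals $w_+$ or $w_-$ according to the half containing $i$. Let $w_\pm$ be complex with $|w_\pm|=x$, and put $a_i=\operatorname{Re}w_i$. Then $|1+w_it_i|\le\exp(a_it_i+x^2t_i^2/2)$, so
$$|\Phi|^2\le\mathbb Ee^{2\langle a,t\rangle}\;\mathbb Ee^{x^2\|t\|^2}.$$
By (13), the first factor is at most $e^{12rx^2m}$. For the second, introduce an independent standard Gaussian vector $g'$. If $12rx^2\le1/2$, then
$$\mathbb Ee^{x^2\|t\|^2}=\mathbb Ee^{\sqrt2x\langle g',t\rangle}\le\mathbb Ee^{6rx^2\|g'\|^2}=(1-12rx^2)^{-m/2}\le e^{12rx^2m}.$$

Let $d=j+k\le m$ and choose $x^2=d/(24rm)$. Then $|\Phi|\le e^{d/2}$. Cauchy's estimate and the bound $\binom{m/2}j\binom{m/2}k\ge(m/(2d))^d$ give $\hat F_{jk}^2\le(48er)^d$. Finally,
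$$\sum_{d\ge4}(d+1)(48er)^d\le Cr^4.\qquad∎$$

### A.3 Proof of Proposition 4.1

We use the Lindeberg replacement argument, following Carmona and Hu (2006). For $b>0$, let
$$\Psi_b(Y)=\frac1{bm}\log\sum_{z\text{ balanced}}\exp\Big(\frac b{\sqrt m}\sum_{i<j}Y_{ij}z_iz_j\Big).$$
This is within $(\log2)/b$ of the maximum of $m^{-3/2}\sum_{i<j}Y_{ij}z_iz_j$ over balanced $z$. Its third derivative in any one entry is at most $Cb^2m^{-5/2}$ in absolute value.

Under $\mathbb P_0$, the entries have mean zero, variance one and third absolute moment at most $C/\sqrt p$. Replacing them one at a time by standard Gaussians changes $\mathbb E\Psi_b$ by at most $Cb^2/\sqrt{mp}=o(1)$. Letting $b\to\infty$ shows that the normalized expected balanced maximum differs from its Gaussian counterpart by $o(1)$.

In the Gaussian model, the unconstrained maximizer, given a random global sign, is uniform on $\{\pm1\}^m$ by symmetry. It can be balanced by flipping $k$ coordinates, where $\mathbb Ek\le\sqrt m$. This changes the objective by at most $2\sqrt{km}\,\|(g_{ij})\|$, which has mean $O(m^{5/4})$. The normalized expected balanced maximum therefore tends to $\mathsf P_*$.

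For balanced $z$, maximizing $\sum_{i<j}Y_{ij}z_iz_j$ is the same as minimizing the cut. So minimum bisection has $\gamma\to\mathsf P_*$, and no base algorithm has larger overfit. The same argument applied to $-Y$ gives $\gamma\ge-\mathsf P_*-o(1)$. ∎
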